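\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\err}{\mathrm{err}}

\title{Iterated-Logarithm Batch Sizes Are Necessary and Sufficient\\ for Online Inference in Sample-averaged Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with a constant step size is biased, which invalidates confidence intervals built around its averaged iterate. Averaging a batch of samples in each update reduces the bias. We determine how large the batches must be when their sizes can be chosen adaptively. To an MDP with a unique optimal policy and a step size we attach an integer $k$, the number of atypical batches needed to make a suboptimal action greedy, and a large-deviation cost $J$. We prove that every batch rule that is root-$N$ consistent after $T$ iterations has average batch size at least $(1-o(1))J^{-1}\log_k\sqrt T$, where $\log_k$ is the $k$-fold iterated logarithm. For all but countably many step sizes, one data-driven rule attains this bound, including the constant, and gives an efficient estimator with valid random scaling intervals. Deterministic schedules need order $\log T$. When batches stay nearly bounded on average, the largest admissible step size is of order $1/\log^*T$. Every value of $k$ occurs in an MDP with one state and two actions.
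\end{abstract}

\section{Introduction}

A value estimate produced by reinforcement learning (RL) is more useful when it comes with a confidence interval. For Q-learning, such an interval can be computed online by averaging the iterates and normalizing the average with its own partial sums, a method known as random scaling. \citet{panda2026} apply this method to sample-averaged Q-learning, in which each update uses a batch of $B$ fresh samples and a constant step size $\eta$. Their functional central limit theorem (FCLT) is centered at the stationary mean of the iterates, which they place within $O(\eta^{1/2})$ of the optimal Q-function $Q^*$. They use it to form intervals for $Q^*$, and they leave adaptively chosen batch sizes as an open direction.

An interval that shrinks with the number of iterations $T$ can cover $Q^*$ only if the bias shrinks too. This paper asks how many samples per update that requires. When the optimal policy is unique, the bias comes entirely from iterations at which a suboptimal action is greedy. A deterministic schedule needs batches of order $\log T$ to make these iterations rare enough. An adaptive rule can wait for a misleading batch and then enlarge the next few batches. A misleading batch of size $b$ has probability $e^{-\Theta(b)}$, so the rule can afford a response of size $e^{\Theta(b)}$. If the response is also misleading, it can afford a doubly exponential one, and so on.

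We show that this escalation is the best possible use of adaptivity. Theorem~\ref{thm:lower} bounds the error of every rule from below by the reciprocal of a tower of exponentials in the average batch size, up to a term of order $T^{-1/2}$. The bound holds on each MDP separately, even for rules that know the MDP. Theorem~\ref{thm:upper} matches the height of the tower and the leading constant in its top exponent, using a rule that does not know the MDP. Theorem~\ref{thm:step} lets the step size depend on $T$ and identifies the threshold $1/\log^*T$.

Section 2 discusses earlier work, and Section 3 defines the algorithm and the class of batch rules. Section 4 states the results, and Section 5 evaluates them on an example. The proofs are in the appendix.

\section{Literature Review}

\citet{lee2022} develop random scaling for stochastic gradient descent. \citet{li2023} prove an FCLT for averaged Q-learning with polynomially decaying step sizes and show that its limiting covariance is efficient. \citet{panda2024} allow deterministic, polynomially growing batches, again with decaying step sizes. For a constant step size, \citet{xie2022} obtain an FCLT around the stationary mean, and \citet{panda2026} extend it to constant batches. \citet{byrd2012} choose batch sizes adaptively in stochastic optimization, with the aim of controlling the variance of the gradient.

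Several authors describe the bias of Q-learning. \citet{zhangxie2024} expand it in the step size when the optimal policy is unique. For independent data their linear term vanishes, and they bound the remainder from above. \citet{zhang2024} and \citet{zhangxie2026} show that tied actions can produce a bias of order $\eta^{1/2}$, and they reduce it by extrapolation. \citet{wang2026} isolates the nonnegative displacement caused by wrong greedy actions under step sizes of order $1/t$. Our lower bound uses the same nonnegativity. These works do not treat data-dependent batch sizes, and we know of no earlier lower bound for such rules in Q-learning.

Three ideas from other areas are close to ours. Spending a large amount of a resource on rare events, under a constraint on its average, is the principle behind the feedback codes of \citet{sk1966}. Building on work of Kramer and Zigangirov, \citet{gn2010} prove upper and lower bounds of tower type for the error probability of Gaussian channels with feedback. \citet{wor2022} show that the number of truncated jumps needed to leave a basin governs the exit time of heavy-tailed gradient descent. Our integer $k$ is a similar count, although it sets the height of a tower and theirs sets a polynomial exponent. Finally, our batch rule measures atypicality by the method of mixtures of \citet{robbins1970}.

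\section{Problem Setup}

Consider a finite MDP with states $\cS$, actions $\cA$, mean rewards $r$, transition matrix $P$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. One \emph{sample} from the generative model consists of a reward and a next state for every state--action pair. We record it as a vector $Z=(r_Z,P_Z)\in\mathbb R^D$, where each row of $P_Z$ is the indicator of the sampled next state. Its mean is $\mu=(r,P)$. Let $\cZ$ be the convex hull of the support of $Z$. For $z=(r_z,P_z)\in\cZ$, define
\[
(\cT_zQ)(s,a)=r_z(s,a)+\gamma\sum_{s'}P_z(s'\mid s,a)\max_{a'}Q(s',a').
\]
Thus $\cT_\mu$ is the Bellman operator and $Q^*$ is its fixed point. Sample-averaged Q-learning with step size $\eta\in(0,1]$ starts from $Q_1\in\cQ=[0,H]^{\cS\times\cA}$ and iterates
\begin{equation}\label{eq:update}
Q_{t+1}=U_{\widehat Z_t}Q_t,\qquad U_zQ=(1-\eta)Q+\eta\cT_zQ,
\end{equation}
where $\widehat Z_t$ is the mean of a batch of $B_t\ge1$ fresh samples.

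A \emph{batch rule} is any way of choosing $B_t$ before batch $t$ is drawn. Formally, there is a filtration $(\cF_t)$ such that $Q_t$, $B_t$ and all earlier batches are $\cF_t$-measurable, and batch $t$ consists, conditionally on $\cF_t$, of $B_t$ independent copies of $Z$. The rule may be randomized and may depend on $T$ and on the MDP. We write
\[
N_T=\sum_{t=1}^TB_t,\qquad \bar B_T=\frac{N_T}{T},\qquad \bar Q_T=\frac1T\sum_{t=1}^TQ_t,\qquad \err_T=\|\bar Q_T-Q^*\|_\infty .
\]

The random scaling interval for coordinate $j$ of $Q^*$ is
\begin{equation}\label{eq:ci}
\bar Q_{T,j}\pm\kappa_{\alpha/2}\Big\{\frac1{T^3}\sum_{n=1}^T\Big(\sum_{t=1}^n(Q_{t,j}-\bar Q_{T,j})\Big)^2\Big\}^{1/2}.
\end{equation}
Here $\kappa_{\alpha/2}$ is the upper $\alpha/2$-quantile of $M_1(1)\{\int_0^1(M_1(x)-xM_1(1))^2dx\}^{-1/2}$, and $M_1$ is a standard Brownian motion. This is the interval of \citet{panda2026}, written so that their normalizer $m_T=(\sum_{t\le T}B_t^{-1})^{1/2}$ cancels.

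We denote by $\exp_j$ and $\log_j$ the $j$-fold iterates of the exponential and the natural logarithm, and we set $\log^*x=\min\{j\ge0:\exp_j(1)\ge x\}$.

\section{Asymptotic Results}

The following two assumptions are in force throughout.

\begin{assumption}[Bounded rewards]
All rewards lie in $[0,1]$ almost surely.
\end{assumption}

\begin{assumption}[Unique optimal policy]
There are at least two actions, and each state $s$ has a unique optimal action $\pi^*(s)$.
\end{assumption}

Let $\cS_+$ be the set of states that occur as a next state with positive probability, and define
\[
\ell(Q)=\max_{s\in\cS_+,\ a\ne\pi^*(s)}\{Q(s,a)-Q(s,\pi^*(s))\},\qquad \Delta=-\ell(Q^*)>0 .
\]
We say that a \emph{flip} occurs at time $t$ if $\ell(Q_t)>0$. On the set $\{\ell\le0\}$, the update $U_z$ agrees with the affine map
\[
F_zQ=(1-\eta)Q+\eta(r_z+\gamma P_z\Pi Q),\qquad (\Pi Q)(s)=Q(s,\pi^*(s)).
\]
A \emph{word} is a finite, possibly empty, sequence $w=(z_1,\dots,z_n)$ in $\cZ$. We write $F_w=F_{z_n}\circ\dots\circ F_{z_1}$, and likewise $U_w$. A letter $z_i\neq\mu$ is called a \emph{shock}. Put
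\[
\varphi_j(Q)=\sup\{\ell(F_wQ): w\text{ has at most $j$ shocks}\},\qquad k=\inf\{j:\varphi_j(Q^*)>0\}.
\]
The \emph{flip number} $k\ge1$ is the least number of shocks that lead from $Q^*$ to a flip. Letters equal to $\mu$ are not counted, because a large batch does nothing to prevent them.

If $k=\infty$, the iteration started at $Q^*$ never flips, and $B_t=1$ already gives $\err_T=O_P(T^{-1/2})$; see Appendix~\ref{app:prelim}. So suppose that $k<\infty$. Let $\Lambda(\theta)=\log\E e^{\langle\theta,Z\rangle}$, and let $I(z)=\sup_\theta\{\langle\theta,z\rangle-\Lambda(\theta)\}$ be the Cram\'er rate function. For $z\in\cZ$ put $h(z)=\varphi_{k-1}(F_zQ^*)$, and define
\[
J=\inf\{I(z):h(z)>0\},\qquad J_-=\inf\{I(z):h(z)\ge0\}.
\]
Thus $J$ is the cost of the cheapest \emph{first} shock from which $k-1$ further shocks can complete a flip. We call $\eta$ \emph{regular} if $J_-=J>0$.

\begin{proposition}\label{prop:regular}
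If $k<\infty$, then $J<\infty$. For each MDP, all but countably many of the step sizes with $k<\infty$ are regular.
\end{proposition}

\subsection{Lower Bound for Adaptive Batch Sizes}

\begin{theorem}\label{thm:lower}
Fix an MDP and a step size with $k<\infty$. There is a constant $C$, depending only on these, such that the following hold.
\begin{enumerate}
\item For every $T$ and every batch rule there is a random variable $\zeta_T\ge0$ with $\E\zeta_T\le C/\sqrt T$ such that, almost surely,
\[
\err_T\ge\frac1{\exp_k(C\bar B_T)}-\zeta_T .
\]
\item If $B_1,\dots,B_T$ are deterministic, the same bound holds with $\exp$ in place of $\exp_k$.
\item If a sequence of batch rules satisfies $\sqrt{N_T}\,\err_T=O_P(1)$, then for every $u>J$,
\[
\Pr\big(\bar B_T\ge u^{-1}\log_k\sqrt T\big)\longrightarrow1 .
\]
\end{enumerate}
\end{theorem}

By part 1, no rule with bounded average batch size is consistent. Part 3 applies to any method that gives, at every level and coordinate, asymptotically valid intervals centered at $\bar Q_T$ with length $O_P(N_T^{-1/2})$. For constant batches we obtain the following.

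\begin{corollary}\label{cor:constant}
If $k<\infty$ and $B_t=B$ does not depend on $t$ or $T$, then for some coordinate the probability that \eqref{eq:ci} covers $Q_j^*$ tends to zero.
\end{corollary}

Consequently, Corollary 1 and Theorem 2 of \citet{panda2026} cannot hold as stated, with center $Q^*$, on any such MDP. The optimal actions need not be tied for this failure to occur.

\subsection{Online Inference at the Optimal Batch Size}

We now give a rule that attains the lower bound. Its inputs are $T$ and an integer floor $b=b_T\le(\log T)^2$. Fix any dense sequence $\theta_1,\theta_2,\dots$ in $\mathbb R^D$ with $\|\theta_i\|_1\le i$.

The first batch is a pilot of size $B_1=T$, which contributes one to $\bar B_T$. Let $\widehat\Lambda(\theta)$ be the logarithm of the average of $e^{\langle\theta,Z\rangle}$ over the pilot. Set $W_2=0$ and, for $t\ge2$,
\begin{equation}\label{eq:rule}
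\begin{aligned}
B_t&=b+\big\lfloor\min\{W_t,(\log T)^2\}\big\rfloor,\\
\Gamma_t&=\sum_{1\le i\le\sqrt{\log T}}2^{-i}\exp\big\{B_t\big(\langle\theta_i,\widehat Z_t\rangle-\widehat\Lambda(\theta_i)\big)\big\},\\
W_{t+1}&=(W_t+\Gamma_t)/2 .
\end{aligned}
\end{equation}
The statistic $\Gamma_t$ is an estimated mixture likelihood ratio for batch $t$. It is exponentially large in $B_t$ when the batch is atypical, yet its mean is at most $2$ once the pilot is accurate. Using it directly as a number of extra samples therefore costs $O(1)$ per iteration.

Let $G=\mathrm{Id}-\gamma P\Pi$, $\Sigma=\operatorname{Cov}(\cT_ZQ^*)$ and $\Omega=G^{-1}\Sigma G^{-\top}$. This is the efficient covariance identified by \citet{li2023}.

\begin{theorem}\label{thm:upper}
Fix an MDP and a regular step size with $k<\infty$. Use the rule \eqref{eq:rule} with $b\ge u^{-1}\log_k\sqrt T$ for some fixed $u\in(0,J)$. Then, as $T\to\infty$:
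\begin{enumerate}
\item $\bar B_T=b+O_P(1)$, and $N_Tm_T^2/T^2\to1$ in probability.
\item With $M$ a standard Brownian motion in $\mathbb R^{\cS\times\cA}$,
\[
\frac1{m_T}\sum_{t=1}^{\lfloor xT\rfloor}(Q_t-Q^*)\Rightarrow\Omega^{1/2}M(x),\qquad0\le x\le1 .
\]
In particular, $\sqrt{N_T}(\bar Q_T-Q^*)\Rightarrow N(0,\Omega)$.
\item For every $j$ with $\Omega_{jj}>0$, the probability that \eqref{eq:ci} covers $Q^*_j$ tends to $1-\alpha$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together show that the critical average batch size is
\[
(1+o(1))\,J^{-1}\log_k\sqrt T .
\]
Given its floor, the rule uses none of $k$, $J$ and $\pi^*$. For a given budget $b\to\infty$ it therefore succeeds on every regular instance on which some rule, even one that knows the MDP, is root-$N$ consistent with a fixed fraction less than one of that budget.

Deterministic schedules need $\bar B_T$ of order at least $\log T$, by part 2 of Theorem~\ref{thm:lower}. A constant batch of that order is enough; see the remark after Lemma~\ref{lem:fclt}. Adaptivity thus changes the order of the batch size exactly when $k\ge2$.

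\subsection{The Largest Admissible Step Size}

One can also keep the batches small and lower the step size. We now let $\eta=\eta_T$ depend on the horizon while remaining constant during each run. The lower bound needs the noise to be capable of misleading the learner.

\begin{assumption}[Misleading batches exist]\label{as:mislead}
For some $z\in\cZ$, the solution of $Q_z=r_z+\gamma P_z\Pi Q_z$ satisfies $\ell(Q_z)>0$.
\end{assumption}

This holds, for example, if the pairs are sampled independently and every reward has both $0$ and $1$ in its support. In that case, take $r_z$ to be $0$ on optimal actions and $1$ elsewhere. Since $F_z^nQ^*\to Q_z$, the assumption implies that $k<\infty$ for every $\eta$.

\begin{theorem}\label{thm:step}
Fix an MDP that satisfies Assumption~\ref{as:mislead}.
\begin{enumerate}
\item There is a constant $C$, depending only on the MDP, with the following property. If a sequence of step sizes and batch rules satisfies $\sqrt T\,\err_T=O_P(1)$, then with probability tending to one,
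\[
\log^*T-\log^*\bar B_T\le C/\eta_T .
\]
If the batch sizes are also deterministic, then $\eta_T\le C\bar B_T/\log T$ for all large $T$.
\item Let the floor $b$ in \eqref{eq:rule} tend to infinity, however slowly, and suppose that
\[
T^{-1/4}\le\eta_T\le\frac{(1-\gamma)\Delta}{24\log^*T}.
\]
Then all three conclusions of Theorem~\ref{thm:upper} hold.
\end{enumerate}
\end{theorem}

Hence, for any budget $b\to\infty$ with $\log^*b\le\frac12\log^*T$, the largest admissible step size is of order $1/\log^*T$. Without adaptivity it is $O(b/\log T)$.

\section{Numerical Example}

Take one state and two actions, and let $0<p<q<1$ and $\eta<1$. Action 1 pays $q$, and action 2 pays a Bernoulli$(p)$ reward. Identify $z\in\cZ$ with the mean reward $z\in[0,1]$ of action 2. Then $\ell(Q)=Q(2)-Q(1)$, and
\[
\ell(F_zQ)=(1-\eta)\ell(Q)+\eta(z-q).
\]
If $p-q\le\ell(Q)\le1-q$, the best word with at most $j$ shocks consists of $j$ ones, so
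$\varphi_j(Q)=1-q-(1-\eta)^j(1-q-\ell(Q))$. The function $h$ is nondecreasing, and it follows that
\[
k=1+\Big\lfloor\frac{\log\{(1-q)/(1-p)\}}{\log(1-\eta)}\Big\rfloor,\qquad
J=z^*\log\frac{z^*}p+(1-z^*)\log\frac{1-z^*}{1-p},
\]
where $z^*=p+\eta^{-1}\{1-p-(1-q)(1-\eta)^{1-k}\}$. The step size is regular unless the ratio inside the floor is an integer. Every positive integer occurs as $k$ for some regular $\eta$.

Table~\ref{tab:example} evaluates these formulas. Its last row uses the step size from the experiments of \citet{panda2026}. The constants can be large, so the thresholds describe the limit $T\to\infty$ and do not predict savings at moderate horizons.

\begin{table}[ht]
\centering
\caption{Critical average batch size for $p=0.5$, $q=0.6$ and any $\gamma$, with rounded constants.}
\label{tab:example}
\begin{tabular}{ccccc}
\hline
$\eta$ & $k$ & $z^*$ & Adaptive rules & Deterministic schedules\\
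\hline
$0.5$ & $1$ & $7/10$ & $12.2\,\log\sqrt T$ & $\Theta(\log T)$\\
$0.15$ & $2$ & $71/102$ & $12.7\,\log\log\sqrt T$ & $\Theta(\log T)$\\
$0.1$ & $3$ & $91/162$ & $131\,\log\log\log\sqrt T$ & $\Theta(\log T)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We determined the smallest average batch size at which sample-averaged Q-learning with a constant step size supports root-$N$ inference for $Q^*$. It is an iterated logarithm of the horizon, with depth equal to the flip number and constant set by the cost of the first shock. The lower bounds concern the plain average of the iterates, with a common batch size for all pairs that is fixed before the batch is drawn. Debiased estimators, rules that stop sampling within a batch, and the exact threshold at irregular step sizes are left open.

\appendix
\section*{Appendix}

\section{Preliminaries and Proof of Proposition~\ref{prop:regular}}\label{app:prelim}

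We use the sup norm for Q-functions. For models we use
\[
\|z\|=\max_{s,a}\{|r_z(s,a)|+H\|P_z(\cdot\mid s,a)\|_1\}.
\]
The set $\cZ$ is compact and has diameter at most $3H$. Put $\rho=1-\eta/H$ and $g=\max\{\ell,0\}$. The maps $U_z$ and $F_z$ preserve $\cQ$. For $Q,Q'\in\cQ$ and $z,z'\in\cZ$,
\begin{equation}\label{eq:lip}
\|U_zQ-U_{z'}Q'\|\le\rho\|Q-Q'\|+\eta\|z-z'\|,\qquad \|U_zQ-F_zQ\|\le g(Q).
\end{equation}
The first bound also holds for $F$. The second holds because every row of $P_z$ is supported on $\cS_+$.

The function $\ell$ is convex and $2$-Lipschitz, so $h$ is convex and Lipschitz. The function $I$ is lower semicontinuous and vanishes only at $\mu$. It is therefore bounded away from zero on compact sets that exclude $\mu$. Induction on $j$ gives
\begin{equation}\label{eq:tower}
\exp_j(x+y)\ge e^y\exp_j(x)\qquad(x,y\ge0,\ j\ge1).
\end{equation}

We next write the usual decomposition for averaged stochastic approximation. Let $\xi_t=\cT_{\widehat Z_t}Q_t-\cT_\mu Q_t$. These are martingale differences bounded by $H$, and we put $X_n=G^{-1}\sum_{t\le n}\xi_t$. With $e(Q)(s)=\max_aQ(s,a)-Q(s,\pi^*(s))\ge0$, we have
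$\cT_\mu Q-Q=-G(Q-Q^*)+\gamma Pe(Q)$. Summing \eqref{eq:update} gives
\begin{equation}\label{eq:decomp}
\sum_{t=1}^n(Q_t-Q^*)=X_n+\beta_n-\eta^{-1}G^{-1}(Q_{n+1}-Q_1),\qquad
\beta_n=\gamma G^{-1}P\sum_{t=1}^ne(Q_t).
\end{equation}
The matrix $G^{-1}=\sum_{i\ge0}(\gamma P\Pi)^i$ dominates the identity entrywise and has norm $H$. So the last term in the first equation has norm at most $H^2/\eta$. If $p_{\min}$ is the least positive entry of $P$, then also
\begin{equation}\label{eq:beta}
\beta_n\ge0\ \text{entrywise},\qquad \frac{\gamma p_{\min}}{|\cS|}\sum_{t=1}^ng(Q_t)\le\|\beta_n\|\le H\sum_{t=1}^ng(Q_t).
\end{equation}
Summing $\|Q_{t+1}-Q^*\|\le\rho\|Q_t-Q^*\|+\eta\|\xi_t\|$ gives
\begin{equation}\label{eq:near}
\sum_{t=1}^T\|Q_t-Q^*\|\le H^2/\eta+H\sum_{t=1}^T\|\xi_t\|.
\end{equation}

If $k=\infty$, induction on the length of $w$ shows that $U_wQ^*=F_wQ^*\in\{\ell\le0\}$ for every word $w$. Then $g(Q_t)\le2H\rho^{t-1}$ by \eqref{eq:lip}, and \eqref{eq:decomp} gives $\err_T=O_P(T^{-1/2})$, as claimed in Section 4.

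\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Take a word with $k$ shocks and $\ell(F_wQ^*)>0$. Since $F_\mu Q^*=Q^*$, its first shock $z$ has $h(z)>0$. By convexity, $h$ is positive at some point of the support of $Z$. By continuity, it is positive on $O\cap\cZ$ for a closed ball $O$ around that point. The point $z'=\E[Z\mid Z\in O]$ lies in $O\cap\cZ$, and Jensen's inequality gives $I(z')\le-\log\Pr(Z\in O)$. Hence $J<\infty$.

Now let $\eta'<\eta$ have the same finite flip number $k$, and put $\omega=\eta'/\eta$. Then $F_z^{\eta'}=(1-\omega)\mathrm{Id}+\omega F_z^\eta$. Given a word $w$, form $\tilde w$ by keeping each letter independently with probability $\omega$. The maps are affine and $\ell$ is convex, so
\[
\ell(F^{\eta'}_wQ^*)\le\E\,\ell(F^\eta_{\tilde w}Q^*).
\]
Suppose that $h_\eta(z)\le0$, and that $w$ consists of $z$ followed by a word with at most $k-1$ shocks. The quantity inside the expectation is always nonpositive. This follows from $h_\eta(z)\le0$ if the first letter is kept, and from the minimality of $k$ otherwise. With probability at least $(1-\omega)^k$ no shock is kept, and the quantity equals $-\Delta$. Thus $h_{\eta'}(z)\le-(1-\omega)^k\Delta<0$.

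We have shown that $\{h_{\eta'}\ge0\}\subseteq\{h_\eta>0\}$. The first set is compact and the second excludes $\mu$. Therefore $J_-(\eta')>0$ and $J_-(\eta')\ge J(\eta)$. Among the step sizes with flip number $k$, at most one has $J_-=0$. The open intervals $(J_-(\eta),J(\eta))$ are pairwise disjoint, so only countably many are nonempty. Taking the union over $k$ completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:constant}}

We fix a word that causes a flip and count how often the iteration follows it. A small batch may be unable to land near a prescribed letter, so we only require it to do nearly as well as that letter in one linear direction.

Let $\bar Z_B$ be the mean of $B$ independent samples, and fix $\delta>0$. Call $(c,u)\in(0,1]\times[0,\infty)$ a \emph{$\delta$-price} of $z\in\cZ$ if
\[
\Pr\big(\phi(\bar Z_B)\ge\phi(z)-\delta\big)\ge ce^{-uB}
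\]
for all $B\ge1$ and all affine $2\eta$-Lipschitz functions $\phi:\cZ\to[-H,H]$. For $x>0$, let $\nu(x)$ be the infimum of $\Pr(\|Z-z\|\le x)$ over $z$ in the support of $Z$. Covering the support by finitely many balls of radius $x/2$ centered in it shows that $\nu(x)>0$.

\begin{lemma}\label{lem:price}
\begin{enumerate}
\item[(a)] The letter $\mu$ has $\delta$-price $(\delta/(2H+\delta),0)$.
\item[(b)] Every $z\in\cZ$ has $\delta$-price $(1,-\log\nu(\delta/(2\eta)))$.
\item[(c)] If $u>I(z)$, then $z$ has $\delta$-price $(c,u)$ for some $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $\phi(\bar Z_B)-\phi(\mu)$ has mean zero and is at most $2H$. If it is at least $-\delta$ with probability $x$, then $0\le2Hx-\delta(1-x)$.

(b) The maximum of $\phi$ over $\cZ$ is attained at a point of the support. It is enough that all $B$ samples lie within $\delta/(2\eta)$ of that point.

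(c) Cram\'er's theorem states that $\liminf_BB^{-1}\log\Pr(\bar Z_B\in O)\ge-I(z)$ for every open set $O$ containing $z$ \citep[Theorem 2.2.30]{dz1998}. Apply it to the open ball of radius $\delta/(2\eta)$ around $z$. This gives the claim with $c=1$ for all $B$ above a threshold that does not depend on $\phi$. For the remaining $B$, use (b) and decrease $c$.
\end{proof}

Given prices $(c_i,u_i)$ for $1\le i\le n$ and a real number $b\ge1$, define for $f>0$
\[
\psi_{i,b}(f)=c_if\exp(-u_ib/f),\qquad \Psi_b=\psi_{n,b}\circ\dots\circ\psi_{1,b},\qquad
\Psi_b^{\rm det}(f)=\Big(\prod_ic_i\Big)f\exp\Big(-\frac bf\sum_iu_i\Big).
\]
Extend these functions by zero to $f\le0$. They are nonincreasing in $b$. Since $0\le(1+y)e^{-y}\le1$ for $y\ge0$, they are nondecreasing and $1$-Lipschitz in $f$.

\begin{lemma}\label{lem:count}
Let $w=(z_1,\dots,z_n)$ satisfy $\ell(F_wQ^*)\ge3\epsilon>0$, and let $(c_i,u_i)$ be an $(\epsilon/n)$-price of $z_i$. Put
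\[
c_0=\frac\epsilon{2H+\epsilon},\qquad f_T^*=\max\Big\{c_0,\ \frac1T\#\{t\le T:\|Q_t-Q^*\|\le\epsilon/2\}\Big\}.
\]
For every $T$ and every batch rule there is a random variable $\zeta\ge0$ such that
\[
\Psi_{\bar B_T}(f_T^*)\le Cn(\err_T+\zeta),\qquad\E\zeta\le\frac C{\eta\sqrt T},
\]
where $C$ depends only on the MDP and $\epsilon$. For deterministic batch sizes, the same holds with $\Psi^{\rm det}$ in place of $\Psi$.
\end{lemma}

\begin{proof}
Choose $\lambda(Q)=Q(s,a)-Q(s,\pi^*(s))$ attaining the maximum in $\ell(F_wQ^*)$. Set $\lambda_n=\lambda$ and $\lambda_{i-1}=\lambda_i\circ F_{z_i}$. Each $\lambda_i$ is affine, $2$-Lipschitz and bounded in absolute value by $H$ on $\cQ$. Also $\lambda_0(Q^*)\ge3\epsilon$. Define
\begin{align*}
A_{t,0}&=\{\lambda_0(Q_t)\ge\lambda_0(Q^*)-\epsilon\},\\
A_{t,i}&=A_{t,i-1}\cap\big\{\lambda_i(F_{\widehat Z_{t+i-1}}Q_{t+i-1})\ge\lambda_i(F_{z_i}Q_{t+i-1})-\epsilon/n\big\},\qquad1\le i\le n .
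\end{align*}
Then $A_{t,i}\in\cF_{t+i}$. Let $f_i=T^{-1}\sum_{t\le T-n}\mathbf 1(A_{t,i})$.

\emph{Step 1: many attempts start.} Let $f$ be the fraction of times $t\le T$ at which $A_{t,0}$ holds. Since $\lambda_0$ is affine,
\[
-2\,\err_T\le\frac1T\sum_{t=1}^T\{\lambda_0(Q_t)-\lambda_0(Q^*)\}\le2Hf-\epsilon(1-f).
\]
Thus $f\ge c_0-\err_T$. Moreover, $\|Q_t-Q^*\|\le\epsilon/2$ implies $A_{t,0}$. Hence $f_0\ge f_T^*-\err_T-n/T$.

\emph{Step 2: the budget cannot stop them all.} The definition of a price gives
\begin{equation}\label{eq:onestep}
\Pr(A_{t,i}\mid\cF_{t+i-1})\ge\mathbf 1(A_{t,i-1})\,c_ie^{-u_iB_{t+i-1}}.
\end{equation}
On every sample path, $\sum_{t\le T-n}\mathbf 1(A_{t,i-1})B_{t+i-1}\le T\bar B_T$. By Jensen's inequality, the sum over $t\le T-n$ of the right side of \eqref{eq:onestep} is at least $T\psi_{i,\bar B_T}(f_{i-1})$. Therefore
\[
f_i\ge\psi_{i,\bar B_T}(f_{i-1})-\chi_i,\qquad
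\chi_i=\frac1T\Big|\sum_{t\le T-n}\{\mathbf 1(A_{t,i})-\Pr(A_{t,i}\mid\cF_{t+i-1})\}\Big| .
\]
For fixed $i$ the summands are martingale differences bounded by one, so $\E\chi_i\le T^{-1/2}$. Composing these inequalities and using Step 1 gives
\begin{equation}\label{eq:fn}
f_n\ge\Psi_{\bar B_T}(f_T^*)-\err_T-\frac nT-\sum_{i=1}^n\chi_i .
\end{equation}

For deterministic batch sizes, iterating \eqref{eq:onestep} gives
$\Pr(A_{t,n}\mid\cF_t)\ge\mathbf 1(A_{t,0})\prod_ic_ie^{-u_iB_{t+i-1}}$.
By Jensen's inequality, the sum of these probabilities over $t\le T-n$ is at least $T\Psi^{\rm det}_{\bar B_T}(f_0)$. The centered variables $\mathbf 1(A_{t,n})-\Pr(A_{t,n}\mid\cF_t)$ are bounded by one and are uncorrelated at lags of $n$ or more. So \eqref{eq:fn} holds for $\Psi^{\rm det}$, with $\sum_i\chi_i$ replaced by a nonnegative variable of mean at most $\sqrt{2n/T}$.

\emph{Step 3: completed attempts create bias.} On $A_{t,n}$, the second bound in \eqref{eq:lip} gives, for each $i$,
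\[
\lambda_i(Q_{t+i})\ge\lambda_{i-1}(Q_{t+i-1})-\epsilon/n-2g(Q_{t+i-1}).
\]
Sum over $i$, and use $\lambda_0(Q_t)\ge2\epsilon$ and $\lambda_n\le g$. This yields $\sum_{i=0}^ng(Q_{t+i})\ge\epsilon/2$. By \eqref{eq:decomp} and \eqref{eq:beta},
\[
f_n\le\frac{2(n+1)}{\epsilon T}\sum_{t=1}^Tg(Q_t)\le Cn\Big(\err_T+\frac{\|X_T\|}T+\frac{H^2}{\eta T}\Big).
\]
Since $\E\|X_T\|\le C\sqrt T$, combining this with \eqref{eq:fn} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take any $z_1$ with $h(z_1)>0$. Extend it to a word $w$ with at most $k-1$ further shocks and $\ell(F_wQ^*)=3\epsilon>0$. Give $z_1$ any $(\epsilon/n)$-price $(c_1,u_1)$. Price the later letters by Lemma~\ref{lem:price}(a) if they equal $\mu$, and by Lemma~\ref{lem:price}(b) otherwise. For each fixed $f\in(0,1]$ there is a constant $C$ such that
\begin{equation}\label{eq:psi}
1/\Psi_b(f)\le\exp_k\big(u_1b/f+C\log(2b)\big)\qquad\text{for all }b\ge1 .
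\end{equation}
To see this, follow the reciprocal $y\ge1$ of the running value through the composition. After the first letter, $y=(c_1f)^{-1}e^{u_1b/f}$. A letter $\mu$ multiplies $y$ by a constant. A later shock replaces $y$ by $ye^{u_iby}\le\exp((1+u_i)by)$. By \eqref{eq:tower}, each constant factor and each factor $(1+u_i)b$ can be moved to the top of the tower at the cost of adding its logarithm. This proves \eqref{eq:psi}.

\emph{Parts 1 and 2.} Part 1 follows from Lemma~\ref{lem:count} and \eqref{eq:psi} with $f=c_0$, after absorbing the factor $Cn$ by \eqref{eq:tower}. Part 2 follows in the same way from $\Psi_b^{\rm det}(c_0)\ge e^{-Cb}$.

\emph{Part 3.} We first show that the iterates are near $Q^*$ most of the time. Since $N_T\ge T$, we have $\err_T=O_P(T^{-1/2})$. Part 1 then forces $\bar B_T\to\infty$ in probability, so $\sqrt T\,\err_T\to0$ in probability.

Because $\beta_T\ge0$, equation \eqref{eq:decomp} shows that the positive part of each coordinate of $X_T/\sqrt T$ tends to zero in probability. By Azuma's inequality these coordinates have uniformly sub-Gaussian tails, so their positive parts tend to zero in $L^1$. They also have mean zero. Hence they tend to zero in $L^1$, and by the tail bound in $L^2$. It follows that
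\[
\frac1T\sum_{t=1}^T\E\|\xi_t\|_2^2=\frac1T\E\|GX_T\|_2^2\longrightarrow0 .
\]
By \eqref{eq:near}, $f_T^*\to1$ in probability for every fixed $\epsilon$.

Now fix $u>u_1>J$. Choose $z_1$ with $h(z_1)>0$ and $I(z_1)<u_1$, and price it by Lemma~\ref{lem:price}(c). Fix $f\in(u_1/u,1)$ and put $b=u^{-1}\log_k\sqrt T$. On the event $\{\bar B_T\le b,\ f_T^*\ge f\}$, Lemma~\ref{lem:count}, \eqref{eq:psi} and \eqref{eq:tower} give, for some $c>0$ and all large $T$,
\[
Cn(\err_T+\zeta)\ge\Psi_b(f)\ge\frac{e^{cb}}{\exp_k(ub)}=\frac{e^{cb}}{\sqrt T}.
\]
The left side is $O_P(T^{-1/2})$ and $b\to\infty$, so the probability of this event tends to zero. Since $\Pr(f_T^*\ge f)\to1$, part 3 follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
The maps $U_{\widehat Z_t}$ are i.i.d.\ $\rho$-contractions of $\cQ$. Starting them in the infinite past gives a stationary ergodic sequence within $H\rho^{t-1}$ of $Q_t$. Hence $\bar Q_T$ converges almost surely to a deterministic vector, which differs from $Q^*$ by Theorem~\ref{thm:lower}. Convergence of $\bar Q_T$ also gives $T^{-1}\max_{n\le T}\|\sum_{t\le n}(Q_t-\bar Q_T)\|\to0$. So the length of \eqref{eq:ci} tends to zero almost surely.
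\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

The first lemma reduces the theorem to a bound on the flips.

\begin{lemma}\label{lem:fclt}
Suppose that $b\to\infty$, $b\le(\log T)^2$ and $\eta\ge T^{-1/4}$. Let a batch rule satisfy $B_t\ge b$ for all $t$, $\bar B_T=b+O_P(1)$, and
\begin{equation}\label{eq:few}
\sum_{t=1}^Tg(Q_t)=o_P\big(\sqrt{T/b}\big).
\end{equation}
Then all three conclusions of Theorem~\ref{thm:upper} hold.
\end{lemma}

\begin{proof}
We have $T^{-1}\sum_t|b/B_t-1|\le(\bar B_T-b)/b\to0$ in probability. Thus $m_T^2b/T\to1$ and $N_T/(Tb)\to1$ in probability, which gives conclusion 1.

The conditional covariance of $\xi_t$ is $\Sigma(Q_t)/B_t$, where $\Sigma(Q)=\operatorname{Cov}(\cT_ZQ)$ is bounded and Lipschitz on $\cQ$. So $\E\|\xi_t\|\le C/\sqrt b$, and \eqref{eq:near} gives $T^{-1}\sum_t\E\|Q_t-Q^*\|\to0$. Consequently, the predictable covariation of $\sqrt{b/T}\sum_{t\le xT}\xi_t$ tends in probability to $x\Sigma$ for each $x$. Its increments are at most $H\sqrt{b/T}\to0$. Under these two conditions, the martingale FCLT gives convergence to $\Sigma^{1/2}M$ \citep[Theorem 7.1.4]{ek1986}.

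By \eqref{eq:beta}, \eqref{eq:few} and the bound on $\eta$, the terms of \eqref{eq:decomp} other than $X_n$ are $o_P(\sqrt{T/b})$ uniformly in $n\le T$. This proves conclusion 2. Conclusion 3 follows from the continuous mapping theorem, since the limiting ratio has an almost surely positive denominator and a continuous symmetric law.
\end{proof}

\noindent\emph{Remark.} For fixed $\eta$, the lemma applies to the constant batch $B_t=b=\lceil C\log T\rceil$ with $C$ large. By Hoeffding's inequality, all batch means lie within $\Delta/(4H)$ of $\mu$ with probability tending to one. On that event, \eqref{eq:lip} gives $\|Q_t-Q^*\|\le H\rho^{t-1}+\Delta/4$, so the number of flips is bounded.

\begin{lemma}\label{lem:rule}
Under the rule \eqref{eq:rule} there are events $\cG=\cG_T\in\cF_2$ with $\Pr(\cG)\to1$ such that the following hold.
\begin{enumerate}
\item[(a)] For large $T$, $\E[\mathbf 1_\cG\Gamma_t]\le2$ for all $t\ge2$. Moreover, $\bar B_T=b+O_P(1)$.
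\item[(b)] Let $\mathcal K\subseteq\cZ$ be compact, with $I>v$ on $\mathcal K$. There is $c>0$, independent of $\eta$ and $T$, such that for large $T$ and all $t\ge2$, on $\cG$,
\[
\widehat Z_t\in\mathcal K\quad\Longrightarrow\quad\Gamma_t\ge ce^{vB_t}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cG$ be the event that $|e^{\widehat\Lambda(\theta_i)-\Lambda(\theta_i)}-1|\le T^{-1/4}$ for all $i\le\sqrt{\log T}$. Since $Z\in[0,1]^D$, the variable $e^{\langle\theta_i,Z\rangle-\Lambda(\theta_i)}$ has mean one and lies in $[0,e^i]$. Chebyshev's inequality gives
$\Pr(\cG^c)\le\sum_{i\le\sqrt{\log T}}e^iT^{-1/2}\to0$.

For $t\ge2$ we have $B_t\le2(\log T)^2$. So on $\cG$, for large $T$, replacing $\widehat\Lambda$ by $\Lambda$ changes each term of $\Gamma_t$ by a factor in $[1/2,2]$. After this replacement, term $i$ has conditional mean $2^{-i}$ given $\cF_t$. Hence $\E[\mathbf 1_\cG\Gamma_t]\le2$, and by induction $\E[\mathbf 1_\cG W_t]\le2$. Since $0\le B_t-b\le W_t$ for $t\ge2$ and $B_1=T$, part (a) follows.

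The open sets $\{z:\langle\theta_i,z\rangle-\Lambda(\theta_i)>v\}$ cover $\mathcal K$, because the $\theta_i$ are dense. By compactness, those with $i\le i_0$ suffice for some $i_0$. Part (b) holds with $c=2^{-i_0-1}$.
\end{proof}

The remaining upper bounds use the following terms. Given $\delta>0$, call a time $\tau\ge2$ \emph{atypical} if $\|\widehat Z_\tau-\mu\|\ge\delta$. By Lemma~\ref{lem:rule}(b), there are $c,v>0$, independent of $\eta$ and $T$, such that on $\cG$, for large $T$,
\begin{equation}\label{eq:atyp}
\Gamma_\tau\ge ce^{vB_\tau}\qquad\text{at every atypical }\tau .
\end{equation}
Given an integer $L$, the \emph{window} of a time $t\ge L+2$ is $\{t-L,\dots,t-1\}$. If an atypical $\tau$ has $W_\tau\ge(\log T)^2$, then \eqref{eq:atyp} gives $\Gamma_\tau\ge T$ for large $T$. So on $\cG$, either some $\Gamma_\tau$ in the window is at least $T$, or
\begin{equation}\label{eq:uncapped}
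\Gamma_\tau\ge c\exp\{v(b-1+W_\tau)\}\qquad\text{at every atypical $\tau$ in the window.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $u<u'<u''<J=J_-$. As $\epsilon\downarrow0$, the compact sets $\{h\ge-\epsilon\}\cap\{I\le u''\}$ decrease to the empty set. So we can fix $\epsilon>0$ with $I>u''$ on $\mathcal K=\{h\ge-\epsilon\}$. Since $I(\mu)=0$, this also gives $\varphi_{k-1}(Q^*)=h(\mu)<-\epsilon$. Choose $L$ and $\delta$ with $2H(\rho^L+\delta)\le\epsilon$.

\emph{Step 1: a flip requires atypical batches.} Let $\tau_1<\dots<\tau_K$ be the atypical times in the window of $t$. We claim that a flip at $t$ implies
\begin{equation}\label{eq:cases}
K\ge k+1,\qquad\text{or}\qquad K=k\ \text{ and }\ \widehat Z_{\tau_1}\in\mathcal K .
\end{equation}
Let $w$ be the word of batch means in the window, with every typical one replaced by $\mu$. By \eqref{eq:lip}, $\|Q_t-U_wQ^*\|\le H\rho^L+H\delta\le\epsilon/2$.

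If \eqref{eq:cases} fails, then every prefix $w'$ of $w$ has $\ell(F_{w'}Q^*)<-\epsilon$. Indeed, this value is at most $h(\mu)$ if $w'$ has fewer than $k$ shocks, and at most $h(\widehat Z_{\tau_1})$ if it has $k$. Induction along the prefixes gives $U_wQ^*=F_wQ^*$. Hence $\ell(Q_t)<0$, which proves the claim.

\emph{Step 2: atypical batches build a tower.} We show that on $\cG$, for large $T$, a flip at $t$ implies
\begin{equation}\label{eq:big}
\max_{t-L\le\tau<t}\Gamma_\tau\ge\min\{T,\exp_k(u'b)\}.
\end{equation}
We may assume \eqref{eq:uncapped}. Since $W_{\tau_{i+1}}\ge2^{-L}\Gamma_{\tau_i}$ and $ce^{v(b-1)}\ge1$ for large $T$, we have
\[
\Gamma_{\tau_{i+1}}\ge\exp(v2^{-L}\Gamma_{\tau_i}).
\]
In the first case of \eqref{eq:cases}, this and \eqref{eq:atyp} give $\log\Gamma_{\tau_2}\ge v2^{-L}ce^{vb}\ge u''b$ for large $T$. In the second case, Lemma~\ref{lem:rule}(b) gives $\log\Gamma_{\tau_1}\ge u''b-O(1)$. In both cases at least $k-1$ atypical times remain. Applying the displayed inequality $k-1$ times and using \eqref{eq:tower}, we reach a value of at least $\exp_k(u''b-O(1))\ge\exp_k(u'b)$.

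\emph{Step 3: flips are rare.} By \eqref{eq:tower}, $\exp_k(u'b)\ge e^{(u'-u)b}\sqrt T$. Apply Markov's inequality and Lemma~\ref{lem:rule}(a) to \eqref{eq:big}, and use $g\le H$. We obtain
\[
\E\Big[\mathbf 1_\cG\sum_{t=1}^Tg(Q_t)\Big]\le H(L+1)+2HL\big(1+\sqrt T\,e^{-(u'-u)b}\big)=o\big(\sqrt{T/b}\big).
\]
Lemma~\ref{lem:fclt} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:step}}

All constants in this section are independent of $\eta$ and $T$.

\begin{proof}[Proof of part 1]
Both conclusions are immediate for large $T$ when $\eta\le T^{-1/8}$, so suppose that $\eta>T^{-1/8}$. Take $z$ from Assumption~\ref{as:mislead}, write $\ell(Q_z)=4\epsilon$, and put $n=\lceil\eta^{-1}H\log(2H/\epsilon)\rceil$. Then
\[
\ell(F_z^nQ^*)\ge4\epsilon-2H\rho^n\ge3\epsilon .
\]
The radius $\epsilon/(2n\eta)$ is bounded below by a positive constant. By Lemma~\ref{lem:price}(b), $z$ has an $(\epsilon/n)$-price $(1,u)$ with $u\ge1$ constant. Lemma~\ref{lem:count} gives $\Psi_{\bar B_T}(c_0)=O_P(\eta^{-2}T^{-1/2})$. Hence $\Psi_{\bar B_T}(c_0)\le T^{-1/5}$ with probability tending to one.

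In the variable $y=u\bar B_T/f$, each map $\psi_{i,\bar B_T}$ acts as $y\mapsto ye^y$, and $ye^y\le\exp_2(y)$. Thus, with probability tending to one,
\[
T^{1/5}\le1/\Psi_{\bar B_T}(c_0)\le\exp_{2n}(u\bar B_T/c_0).
\]
It follows that $\log^*T\le\log^*\bar B_T+2n+O(1)$, and $n=O(1/\eta)$. For deterministic batch sizes, the same argument with $\Psi^{\rm det}$ gives $c_0\exp(-nu\bar B_T/c_0)\le T^{-1/5}$ for large $T$. Therefore $\log T\le C\bar B_T/\eta$.
\end{proof}

\begin{proof}[Proof of part 2]
Take $\delta=\Delta/(8H)$ and $L=\lceil\eta^{-1}H\log(8H/\Delta)\rceil$. Suppose that a flip occurs at $t\ge L+2$, and let $K$ be the number of atypical times in its window. By \eqref{eq:lip},
\[
\Delta/2<\|Q_t-Q^*\|\le H\rho^L+H\delta+3H\eta K\le\Delta/4+3H\eta K .
\]
So $K>\Delta/(12H\eta)\ge2\log^*T$, and $L\le C_1K$ for a constant $C_1$.

We claim that on $\cG$, for large $T$, some $\Gamma_\tau$ in the window is at least $T$. We may assume \eqref{eq:uncapped}. Put $Y_\tau=b+W_\tau$, so that $Y_\tau\ge b$ and $Y_{\tau+1}\ge\max\{Y_\tau,\Gamma_\tau\}/2$. Since $b\to\infty$, for large $T$ every atypical $\tau$ in the window satisfies
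\begin{equation}\label{eq:grow}
Y_{\tau+1}\ge\Gamma_\tau/2\ge e^{vY_\tau/2}\ge64^{C_1}Y_\tau .
\end{equation}
Any other step divides $Y$ by at most two. After the first $\lceil K/2\rceil$ atypical times, and until the end of the window, we therefore have
\[
Y_\tau\ge8^{C_1K}2^{-L}b\ge4^Lb .
\]

Put $y_\tau=vY_\tau/4$. At each of the last $\lfloor K/2\rfloor$ atypical times, the preceding bound gives $y_\tau\ge\max\{1,2^{L+2}/v\}$ for large $T$. If $\tau<\tau'$ are consecutive among these times, then \eqref{eq:grow} gives
\[
y_{\tau'}\ge v2^{-L-2}e^{2y_\tau}\ge e^{y_\tau}.
\]
At the last of them, $\Gamma_\tau\ge e^{y_\tau}\ge\exp_{\lfloor K/2\rfloor}(1)\ge T$. This proves the claim.

By Markov's inequality and Lemma~\ref{lem:rule}(a), the probability that $\cG$ holds and a flip occurs at $t$ is at most $2L/T$. Hence
\[
\E\Big[\mathbf 1_\cG\sum_{t=1}^Tg(Q_t)\Big]\le H(3L+1)=O(T^{1/4})=o\big(\sqrt{T/b}\big),
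\]
and Lemma~\ref{lem:fclt} applies.
\end{proof}

\end{document}
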